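\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}

\newtheorem{inftheorem}{Informal Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Unif}{\mathcal{U}}
\newcommand{\Pauli}{\mathcal{S}}
\newcommand{\tv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\f}{\mathfrak{f}}
\newcommand{\bb}{\mathfrak{b}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Average-case hardness of learning quantum circuit output distributions without unitary designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Nietner et al.\ proved that the output distributions of brickwork random quantum circuits are hard to learn on average from statistical queries. We give a short, self-contained proof of all three parts of their theorem, with equal or better constants. For $n$ qubits, depth $d$, small constant accuracy and inverse polynomial tolerance $\tau$, we obtain the following.
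\begin{itemize}
\item At depth $d=\omega(\log n)$, polynomially many queries suffice only for a negligible fraction of circuits.
\item At depth $d\ge 2n$, succeeding on a fraction $\beta$ of circuits with $q$ queries requires $q+1\ge(\beta-2800\cdot 2^{-n})2^{n-2}\tau^2$.
\item At infinite depth, even a doubly exponentially small fraction requires doubly exponentially many queries.
\end{itemize}
The original proof at linear depth rests on the theorem that random circuits form approximate unitary $8$-designs, and applies from depth $1.2\times10^{20}n$. Ours uses an elementary second moment recursion and one integration by parts over the last layer of gates.
\end{abstract}

\section{Introduction}

Measuring the output of a quantum circuit in the computational basis defines a distribution on bit strings. Such distributions are sampled in quantum advantage experiments and serve as generative models in quantum machine learning. Nietner, Ioannou, Sweke, Kueng, Eisert, Hinsche and Haferkamp~\cite{NIS} showed that, for a random brickwork circuit, this distribution is hard to learn from approximate expectation values.

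The hardness has two sources. To any one test, the distribution almost always looks uniform. Yet it is almost never close to uniform, or to any other distribution chosen in advance. The first fact is a variance bound. The second is the difficult one, and it cannot follow from three moments alone: a random Clifford unitary has the first three Haar moments, but its output is exactly uniform with probability above $0.41$~\cite{NIS}. The proof in~\cite{NIS} uses eight moments, and so depends on spectral gap estimates for random circuits~\cite{BHH,Haf}. This leads to the question:

\begin{center}
\emph{Can average-case hardness be proved without any control of higher moments?}
\end{center}

We show that it can. The last layer of Haar random gates makes the law of the output state invariant under a continuous group whose dimension is linear in $n$. Clifford ensembles have no such symmetry, and this symmetry together with second moments is enough.

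\subsection{Set-up}

\textbf{Learning model:} The learner chooses bounded functions $\phi$ adaptively and receives their expectations under an unknown distribution $P$, each up to an adversarial error $\tau$. It must describe a distribution within total variation distance $\epsilon$ of $P$. We count only its queries.

\textbf{Average case:} The target $P$ is the output distribution of a depth $d$ brickwork circuit on a ring of $n$ qubits, with independent Haar random gates. The learner has to succeed on a set of circuits of probability $\beta$. The model and the ensemble are those of~\cite{NIS}, and Section~\ref{sec:prelim} gives the definitions.

\subsection{Our results}

\begin{inftheorem}
Let $\epsilon+\tau\le1/150$, and suppose that $q$ queries suffice to $\epsilon$-learn a fraction $\beta$ of the depth $d$ output distributions.
\begin{enumerate}
\item \textbf{Infinite depth:} For Haar random unitaries, $\beta\le2(q+1)\exp(-2^n\tau^2/64)$ (Theorem~\ref{thm:haar}).
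\item \textbf{Linear depth:} If $d\ge2n$, then $q+1\ge(\beta-2800\cdot2^{-n})2^{n-2}\tau^2$ (Theorem~\ref{thm:linear}).
\item \textbf{Sub-linear depth:} If $d\le 2n$, then $\beta=O\big((q+1)\tau^{-2}2^{-d/2}\big)$ (Theorem~\ref{thm:linear}; see Theorem~\ref{thm:sublinear} for $\epsilon$ up to $1/4$).
\end{enumerate}
\end{inftheorem}

The main theorem of~\cite{NIS} is its Informal Theorem~1. That summary suppresses factors depending on $\beta$ and $\tau$, and its precise content is given by Theorems~2, 6 and~12 there. Our Theorems~\ref{thm:haar}, \ref{thm:linear} and~\ref{thm:sublinear} imply these three statements over their whole parameter ranges. A remark after each theorem makes the comparison.

The proof also settles two points raised in the discussion of~\cite{NIS}. It lowers the depth in the linear regime from $1.2\times10^{20}n$ to $2n$, and it gives hardness on a $1-o(1)$ fraction of circuits at every depth $\omega(\log n)$. Their auxiliary result, that the output is far from any fixed distribution with probability $1-O(2^{-n})$, is a step in our proof (Theorem~\ref{thm:ball}).

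\subsection{Related work}

\textbf{Proofs through designs:} The argument of~\cite{NIS} bounds the $\ell_1$ distance from uniform in terms of the $\ell_2$ and $\ell_4$ distances, and shows that both concentrate under an $8$-design. Schuster, Haferkamp and Huang~\cite{SHH} apply the same argument to their low-depth designs. Hunter-Jones and Haferkamp~\cite{HH} use $4$-designs to show that the collision probability concentrates at depth $144n$. This controls the $\ell_2$ distance, which alone does not give a constant lower bound in total variation. The spectral gap of the brickwork circuit is now much better understood~\cite{BH,DF}. Such results can improve the depth in the original argument, but that argument still needs a gap theorem for eight copies followed by the eighth moment computation. We know of no earlier proof of the linear depth bound that avoids higher designs.

\textbf{Using individual gates:} Aaronson and Chen~\cite{AC} used a single final gate to show that the expected distance from uniform is at least $1/4$. Lemma~\ref{lem:AC} is their argument with an arbitrary centre. Hung~\cite{Hun} combines local invariance with designs to approximate the law of one output probability. Closest in technique is the work of Li~\cite{Li} on complexity growth, which derives small-ball estimates from integration by parts over gates and a bound on a frame operator. Deriving a differential inequality for a Laplace transform from a symmetry is the pattern of Stein's method for concentration~\cite{Cha}, and the function $h$ below is Huber's loss~\cite{Hub}. Our contribution is the argument of Section~\ref{sec:ball}, which applies these tools to the Born distribution of an arbitrary pure state.

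\textbf{Other ingredients:} The query model is due to Kearns~\cite{Kea}. Lemma~\ref{lem:sq} is Feldman's~\cite[Lemma~C.2]{Fel}, which is also recalled in~\cite{NIS}. The purity recursion in Appendix~\ref{app:moments} is well known~\cite{NVH,CHR}. We apply a maximum principle to it in place of the domain wall count that~\cite{NIS} adapts from~\cite{BCG}. Describing Haar output probabilities by exponential variables is classical, and West~\cite{Wes} used it to compute their mean distance from uniform exactly. We include proofs of all the lemmas we use.

\subsection{Proof overview}

Let $\f$ be the largest probability with which one query separates $P$ from uniform. Let $\bb$ be the largest probability with which $P$ falls in one ball of radius $\epsilon$. A union bound gives $\beta\le q\f+\bb$. At infinite depth, one Chernoff bound controls both quantities.

\textbf{Bounding $\f$:} At depth $d$, every non-identity Pauli observable has mean square expectation at most
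\begin{equation}\label{eq:kappa}
\kappa:=2^{-n}+(4/5)^{2d-2}.
\end{equation}
Parseval's identity and Chebyshev's inequality then give $\f\le\kappa/\tau^2$.

\textbf{Bounding $\bb$:} We view a smoothed distance $H$ from uniform as a function of the last layer. Because the state is pure, the Laplacian of $H$ is at least $6n(1-4H)$. Its squared gradient is at most $8(1+R)H$, where $R$ measures the correlations between local observables. Integration by parts then shows that $H$ is small with probability at most $e^{-n/(1+R)}$. This is at most $2^{-n}+O(R^2/n^2)$, and the same second moment bound gives $\E R^2=O(n^2\kappa)$.

\subsection{Discussion and future work}

\begin{enumerate}
\item Our argument needs exactly Haar random gates in the last layer. It does not replace the design argument for discrete gate sets.
\item We have not optimized the radius $1/150$. It would be interesting to reach the Haar value $1/e$ at linear depth by a comparably short argument.
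\end{enumerate}

\section{Notation and preliminaries}\label{sec:prelim}

Throughout, $n\ge2$ is even, $D=2^n$, $\log$ is to base two, and $u_+=\max\{u,0\}$. We write $\Unif$ for the uniform distribution on $\{0,1\}^n$ and $\E_x$ for the average over it. For distributions $P$ and $Q$, put $P[\phi]=\sum_xP(x)\phi(x)$ and
\[
\tv(P,Q)=\frac12\sum_x|P(x)-Q(x)|=\sum_x\big(P(x)-Q(x)\big)_+.
\]

\subsection{Statistical query learning}

A \emph{query} is a function $\phi:\{0,1\}^n\to[-1,1]$. For a tolerance $\tau>0$, an answer $v$ is \emph{legal} for $P$ if $|v-P[\phi]|\le\tau$. A deterministic algorithm \emph{$\epsilon$-learns $P$ with $q$ queries} if, whichever legal answers it receives, it makes at most $q$ queries and outputs a description of a distribution $Q$ with $\tv(P,Q)\le\epsilon$. For a random $P$, we call it a \emph{$(q,\beta)$-learner} if this holds with probability at least $\beta$ over $P$. Define
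\[
\f=\sup_\phi\Pr\big[\,|P[\phi]-\Unif[\phi]|>\tau\,\big],
\qquad
\bb=\sup_Q\Pr\big[\tv(P,Q)\le\epsilon\big].
\]

\begin{lemma}[Feldman]\label{lem:sq}
Every $(q,\beta)$-learner satisfies $\beta\le q\f+\bb$.
\end{lemma}

\begin{proof}
Run the learner for at most $q$ queries, answering each $\phi$ with $\Unif[\phi]$. This fixes the queries and at most one output $Q$, independently of $P$. With probability at least $1-q\f$, all these answers are legal for $P$. In that case success on $P$ forces $\tv(P,Q)\le\epsilon$.
\end{proof}

\begin{remark}
The proof uses only the oracle that answers $\Unif[\phi]$ when this is legal and $P[\phi]$ otherwise. Averaging over random coins therefore extends the lemma, and all our lower bounds, to randomized learners, with $\beta$ the overall success probability. Running time is unrestricted, so this includes quantum learners with classical queries and output.
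\end{remark}

\subsection{Random quantum circuits}

Place the qubits on a ring. Odd layers act on the pairs $\{1,2\},\dots,\{n-1,n\}$, and even layers on the pairs $\{2,3\},\dots,\{n,1\}$. All gates are independent and Haar distributed in $\mathrm U(4)$. Let $\psi$ be the state obtained from $|0^n\rangle$ after $d\ge1$ layers. Its output distribution is $P(x)=|\psi_x|^2$, and we write $\langle O\rangle=\langle\psi,O\psi\rangle$. As in~\cite{NIS}, infinite depth means that $\psi$ is Haar random.

Let $G$ be the group of all possible last layers. Then $\psi=V\chi$, where $V$ is Haar random in $G$ and independent of the preceding state $\chi$. In particular, the law of $\psi$ is invariant under $G$, and hence under all single-qubit unitaries.

We take two textbook facts about Haar measure for granted.
\begin{enumerate}
\item[(H1)] A normalized standard complex Gaussian vector is a Haar random state. The squared amplitudes of such a state are thus distributed as independent mean-one exponential variables divided by their sum. In dimension two, each is uniform on $[0,1]$.
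\item[(H2)] Let $F$ be the swap on $\mathbb C^k\otimes\mathbb C^k$ and let $V\in\mathrm U(k)$ be Haar random. The twirl $\E[V^{\dagger\otimes2}OV^{\otimes2}]$ is the unique linear combination $O'$ of $I$ and $F$ with $\tr O'=\tr O$ and $\tr O'F=\tr OF$ (see~\cite{Mel}).
\end{enumerate}

\section{Haar random unitaries}

\begin{theorem}[Infinite depth]\label{thm:haar}
Let $\psi$ be Haar random and $\epsilon\le1/e$. Every $(q,\beta)$-learner satisfies
\[
q\ge\frac{\beta-2\exp\big(-2^n(1/e-\epsilon)^2/32\big)}{2\exp(-2^n\tau^2/64)}.
\]
\end{theorem}

\begin{remark}
Theorem~2 of~\cite{NIS} bounds $q+1$ by the same expression with exponents $-2^{n+2}\xi^2/(9\pi^3)$ in the numerator and $-2^n\tau^2/(9\pi^3)$ in the denominator, where $\xi=1/e-2^{-n/2-1}-\epsilon-\tau\ge0$. It follows from Theorem~\ref{thm:haar} because $\xi\le1/e-\epsilon$ and $9\pi^3>128$.
\end{remark}

Both terms in Lemma~\ref{lem:sq} are controlled by the following estimate.

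\begin{lemma}\label{lem:chernoff}
For each $x$, let $g_x:[0,\infty)\to\mathbb R$ be $1$-Lipschitz. Put $m=\E_x\E\,g_x(W)$, where $W$ is a mean-one exponential variable. For Haar random $\psi$ and $0\le t\le2$,
\[
\Pr\big[\E_x\,g_x(DP(x))\ge m+t\big]\le2e^{-Dt^2/32}.
\]
\end{lemma}

\begin{proof}
By (H1), write $DP(x)=W_x/\overline W$ with independent exponentials $W_x$ and $\overline W=\E_xW_x$. Since $\E_x|DP(x)-W_x|=|\overline W-1|$,
\[
\E_x\,g_x(DP(x))\le\max_{\pm}\ \E_x\big[g_x(W_x)\pm(W_x-1)\big].
\]
Fix a sign and call the expression in brackets $Y_x$. The $Y_x$ are independent, their means average to $m$, and $Y_x$ is $2$-Lipschitz in $W_x$. With primes denoting independent copies, Jensen's inequality and symmetry give, for $0\le\theta\le1/8$,
\[
\E\,e^{\theta(Y_x-\E Y_x)}\le\E\cosh\big(\theta(Y_x-Y_x')\big)\le\E\cosh\big(2\theta(W-W')\big)=\frac1{1-4\theta^2}\le e^{8\theta^2}.
\]
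Markov's inequality with $\theta=t/16$ yields $\Pr[\E_xY_x\ge m+t]\le e^{D(8\theta^2-\theta t)}=e^{-Dt^2/32}$. Now sum over the two signs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:haar}]
If $\tau>2$ then $\f=0$. Otherwise Lemma~\ref{lem:chernoff} with $g_x(w)=\pm\phi(x)w$ gives
\[
\f\le\min\{1,4e^{-D\tau^2/32}\}\le2e^{-D\tau^2/64}.
\]
Next take $g_x(w)=-(w-DQ(x))_+$. Then $\E_x\,g_x(DP(x))=-\tv(P,Q)$, and $m=-\E_xe^{-DQ(x)}\le-1/e$ by convexity. Hence $\bb\le2e^{-D(1/e-\epsilon)^2/32}$. Apply Lemma~\ref{lem:sq}.
\end{proof}

\section{Random quantum circuits of linear depth}

The estimates in this section hold at every depth $d\ge1$, with $\kappa$ as in~\eqref{eq:kappa}.

\begin{theorem}[Linear depth]\label{thm:linear}
Let $\epsilon+\tau\le1/150$. Every $(q,\beta)$-learner satisfies
\begin{equation}\label{eq:main}
q+1\ge\Big(\frac\beta\kappa-700\Big)\tau^2.
\end{equation}
In particular, if $d\ge2n$, then $q+1\ge(\beta-2800\cdot2^{-n})2^{n-2}\tau^2$.
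\end{theorem}

\begin{remark}
Theorem~6 of~\cite{NIS} is the last inequality with $3200$ in place of $2800$, for the same $\epsilon$ and $\tau$, large $n$, and $d\ge1.2\times10^{20}n$.
\end{remark}

We prove below that $\f\le\kappa/\tau^2$ and $\bb\le\f+700\kappa$. With Lemma~\ref{lem:sq}, these give~\eqref{eq:main}. The second assertion follows because $(4/5)^4<1/2$, so that $\kappa\le4\cdot2^{-n}$ when $d\ge2n$.

\subsection{Maximally distinguishable fraction}

The next lemma is all we need to know about the layers before the last. Its short proof is in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moment}
Every Pauli string $\sigma\ne I$ satisfies $\E\langle\sigma\rangle^2\le\kappa$.
\end{lemma}

\begin{lemma}\label{lem:frac}
$\f\le\kappa/\tau^2$.
\end{lemma}

\begin{proof}
Let $Z_A=\prod_{i\in A}Z_i$. Expanding a query in its Fourier series gives
\[
P[\phi]-\Unif[\phi]=\sum_{A\ne\emptyset}\hat\phi(A)\langle Z_A\rangle,\qquad\sum_A\hat\phi(A)^2=\E_x\phi(x)^2\le1.
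\]
If $i$ lies in exactly one of $A$ and $B$, then applying $X_i$ preserves the law of $\psi$ and negates $\langle Z_A\rangle\langle Z_B\rangle$. All cross terms therefore have mean zero, and $\E(P[\phi]-\Unif[\phi])^2\le\kappa$ by Lemma~\ref{lem:moment}. Apply Chebyshev's inequality.
\end{proof}

\subsection{Far from any fixed distribution via the last layer}\label{sec:ball}

\begin{theorem}\label{thm:ball}
If $\epsilon+\tau\le1/150$, then $\bb\le\f+700\kappa$.
\end{theorem}

For example, take $\epsilon=1/225$, $\tau=1/450$ and $d\ge2n$. Then $\Pr[\tv(P,Q)\le1/225]<2^{20-n}$ for every $Q$, which recovers Informal Theorem~2 of~\cite{NIS}.

For a unit vector $\psi$, put $s_x=D|\psi_x|^2-1$, so that $s_x\ge-1$ and $\E_xs_x=0$. We measure the distance from uniform by
\[
H(\psi)=\E_x\,h(s_x),\qquad
h(s)=\begin{cases}s^2,&-1\le s\le1,\\ 2s-1,&s>1.\end{cases}
\]
The function $h$ is convex and continuously differentiable, with $h'\le2$. We first show that $H$ is small whenever $P$ is close to $Q$ and looks uniform to one query.

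\begin{lemma}\label{lem:query}
For every distribution $Q$ there is a query $\phi$ such that, for every unit vector $\psi$ with output distribution $P$,
\[
H(\psi)\le4\,\tv(P,Q)+2\big(P[\phi]-\Unif[\phi]\big).
\]
\end{lemma}

\begin{proof}
Let $r_x=DQ(x)-1$ and $\phi(x)=\min\{r_x/2,1\}\in[-1/2,1]$. The convex function $s\mapsto h(s)-2\phi(x)s$ is at most $r_x+1$ at $s=-1$, is at most $0$ at $s=r_x$, and has slope at most $3$. Hence, for all $s\ge-1$,
\[
h(s)-2\phi(x)s\le(r_x-s)_++3(s-r_x)_+.
\]
Set $s=s_x$ and average over $x$.
\end{proof}

It remains to show that $H$ is rarely small. Let $\Pauli$ be the set of the $15n/2$ non-identity Pauli strings that are supported within one pair of the last layer. Define
\[
\Gamma(\psi)=\big(\re\langle\sigma\psi,\sigma'\psi\rangle\big)_{\sigma,\sigma'\in\Pauli},
\qquad R(\psi)=\|\Gamma(\psi)-I\|_{\mathrm F},
\]
where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. Conjugation by $V\in G$ acts orthogonally on the real span of $\Pauli$. Thus $\Gamma(V\psi)$ is orthogonally similar to $\Gamma(\psi)$, and
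\begin{equation}\label{eq:invariant}
R(V\psi)=R(\psi)\qquad\text{for all }V\in G.
\end{equation}

For $\sigma\in\Pauli$, let $\partial_\sigma$ and $\partial_\sigma^2$ denote the first and second derivatives at $t=0$ along the circle $t\mapsto e^{it\sigma/2}\psi$. We define $\partial_\sigma^2H$ everywhere by the chain rule, with the convention $h''(1)=2$.

\begin{lemma}\label{lem:derivatives}
At every unit vector $\psi$,
\[
\sum_{\sigma\in\Pauli}(\partial_\sigma H)^2\le8(1+R)H
\qquad\text{and}\qquad
\sum_{\sigma\in\Pauli}\partial_\sigma^2H\ge6n(1-4H).
\]
\end{lemma}

\begin{proof}
Let $a\in\{0,1\}^n$ mark the bits that $\sigma$ flips. From $e^{it\sigma/2}=\cos(t/2)I+i\sin(t/2)\sigma$ we get
\begin{equation}\label{eq:circle}
\big|(e^{it\sigma/2}\psi)_x\big|^2=\cos^2(t/2)\,|\psi_x|^2+\sin^2(t/2)\,|\psi_{x\oplus a}|^2+\sin(t)\re\big(\overline{\psi_x}\,(i\sigma\psi)_x\big).
\end{equation}
Consequently,
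\begin{equation}\label{eq:ds}
\partial_\sigma s_x=D\re\big(\overline{\psi_x}\,(i\sigma\psi)_x\big),
\qquad
\partial_\sigma^2s_x=\tfrac12(s_{x\oplus a}-s_x).
\end{equation}

\emph{First derivatives.} By~\eqref{eq:ds}, $\partial_\sigma H=\re\langle g,i\sigma\psi\rangle$ with $g_x=h'(s_x)\psi_x$. In the real inner product $\re\langle\cdot,\cdot\rangle$, the vectors $i\sigma\psi$ have Gram matrix $\Gamma$, whose operator norm is at most $1+R$. Therefore
\[
\sum_\sigma(\partial_\sigma H)^2\le(1+R)\|g\|^2=(1+R)\,\E_x\big[(1+s_x)h'(s_x)^2\big]\le8(1+R)H.
\]
The last step uses $4(1+s)s^2\le8s^2$ for $s\le1$, and $4(1+s)\le8(2s-1)$ for $s>1$.

\emph{Second derivatives.} Diagonal strings leave every $s_x$ unchanged. Sorting the other strings by $a$ gives $3n/2$ classes of size four. On each pair, the classes are
\[
\{XI,XZ,YI,YZ\},\qquad\{IX,ZX,IY,ZY\},\qquad\{XX,YY,XY,YX\}.
\]
Fix a class and a string $x$, and write $s=s_x$ and $s'=s_{x\oplus a}$. For the first two members of the class, $(\sigma\psi)_x=\pm\psi_{x\oplus a}$. For the other two, $(\sigma\psi)_x=\pm i\psi_{x\oplus a}$. So the real and imaginary parts of $\overline{\psi_x}\psi_{x\oplus a}$ each appear twice in~\eqref{eq:ds}, and summing over the class gives
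\[
\sum_\sigma(\partial_\sigma s_x)^2=2(1+s)(1+s'),\qquad\sum_\sigma\partial_\sigma^2s_x=2(s'-s).
\]
By the chain rule,
\begin{align*}
\frac14\sum_\sigma\partial_\sigma^2h(s_x)
&=\tfrac12h''(s)(1+s)(1+s')+\tfrac12h'(s)(s'-s)\\
&=1+s+s'-\begin{cases}s^2-2ss',&s\le1,\\ 1+2s,&s>1.\end{cases}
\end{align*}
In both cases the subtracted term is at most $3h(s)+h(s')$. In the first, $h$ lies above its tangent at $-s$, which says that $-2ss'\le s^2+h(s')$. In the second, $1+2s\le3(2s-1)$.

On averaging over $x$, both $s$ and $s'$ have mean zero, and both $h(s)$ and $h(s')$ have mean $H$. Each of the $3n/2$ classes thus contributes at least $4(1-4H)$.
\end{proof}

\begin{lemma}[One random layer]\label{lem:layer}
For every fixed unit vector $\chi$ and Haar random $V\in G$,
\[
\Pr\big[H(V\chi)\le2/75\big]\le\exp\Big(-\frac n{1+R(\chi)}\Big).
\]
\end{lemma}

\begin{proof}
Evaluate all functions at $V\chi$. By~\eqref{eq:invariant}, $\lambda=1+R$ is a constant. Let $M(\theta)=\E\,e^{-\theta H}$.

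By~\eqref{eq:circle}, along each circle every $s_x$ is either constant or equal to $1$ at most twice per period. Hence $e^{-\theta H}$ is periodic, $C^1$ and piecewise $C^2$ along the circle, and $\partial_\sigma^2e^{-\theta H}$ integrates to zero over a period. Since $e^{it\sigma/2}V$ has the same law as $V$ for every $t$,
\[
0=\E\,\partial_\sigma^2e^{-\theta H}=\E\Big[\big(\theta^2(\partial_\sigma H)^2-\theta\,\partial_\sigma^2H\big)e^{-\theta H}\Big].
\]
Sum over $\sigma$ and apply Lemma~\ref{lem:derivatives}. For $\theta>0$ this gives
\[
6n\,\E\big[(1-4H)e^{-\theta H}\big]\le8\lambda\theta\,\E\big[He^{-\theta H}\big],
\qquad\text{that is,}\qquad
\frac{M'(\theta)}{M(\theta)}\le-\frac{6n}{24n+8\lambda\theta}.
\]
Integrating from $M(0)=1$ yields $M(\theta)\le\big(1+\lambda\theta/(3n)\big)^{-3n/(4\lambda)}$. Markov's inequality at $\theta=24n/\lambda$ now shows that
\[
\Pr[H\le2/75]\le e^{2\theta/75}M(\theta)\le\exp\Big(\frac n\lambda\Big(0.64-\frac34\ln9\Big)\Big)\le e^{-n/\lambda},
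\]
because $\frac34\ln9>1.64$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Write $\psi=V\chi$ and $R=R(\psi)=R(\chi)$. The diagonal entries of $\Gamma(\psi)$ equal $1$. For $\sigma\ne\sigma'$, the product $\sigma\sigma'$ is a phase times a non-identity Pauli string. Lemma~\ref{lem:moment} therefore gives $\E R^2\le(15n/2)^2\kappa$.

If $R\le2/5$, then $e^{-n/(1+R)}\le e^{-5n/7}\le2^{-n}$. Otherwise $1+R\le7R/2$, and the inequality $e^{-y}\le y^{-2}$ gives $e^{-n/(1+R)}\le\big(7R/(2n)\big)^2$. Applying Lemma~\ref{lem:layer} conditionally on $\chi$, we obtain
\[
\Pr[H(\psi)\le2/75]\le2^{-n}+\frac{49}{4n^2}\,\E R^2\le2^{-n}+690\kappa\le700\kappa.
\]
Finally, fix $Q$ and take $\phi$ from Lemma~\ref{lem:query}. If $\tv(P,Q)\le\epsilon$, then either $P[\phi]-\Unif[\phi]>\tau$, or $H(\psi)\le4\epsilon+2\tau\le2/75$. These events have probability at most $\f$ and $700\kappa$, respectively.
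\end{proof}

\section{Random quantum circuits of sub-linear depth}

For $d\le2n$ we have $\kappa=O(2^{-d/2})$, so~\eqref{eq:main} already covers this regime when $\epsilon+\tau\le1/150$. The sub-linear theorem of~\cite{NIS} allows $\epsilon$ up to $1/4$ at the price of a large $\beta$. We now recover that range.

\begin{theorem}[Sub-linear depth]\label{thm:sublinear}
Let $d\ge1$, $\epsilon\le1/4$ and $c=1/\log(5/4)$. Every $(q,\beta)$-learner satisfies
\[
q\ge\Big(\beta-\frac34-\epsilon\Big)\tau^2\cdot
\begin{cases}(5/4)^d/(2n),&d\le c(n+\log n),\\ 2^{n-1},&d>c(n+\log n).\end{cases}
\]
\end{theorem}

\begin{remark}
This implies Theorem~12 of~\cite{NIS}, which assumes $d\ge c\log n$ and $\epsilon+\tau\le1/4$. That theorem bounds $q+1$ by $(\beta-3/4-\epsilon-\tau)\tau^2$ times $(5/4)^d/(3n)$ or $2^{n-2}$, respectively. Its first factor is printed with $(4/5)^d$, and we compare with the stronger form that is intended.
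\end{remark}

\begin{lemma}[After Aaronson and Chen]\label{lem:AC}
If $\epsilon\le1/4$, then $\bb\le3/4+\epsilon$.
\end{lemma}

\begin{proof}
Apply an extra Haar random unitary to the first qubit, which preserves the law of $\psi$, and condition on the state before it. The weight $w_x=P(x)+P(x\oplus10\cdots0)$ is then fixed, and $P(x)$ is uniform on $[0,w_x]$ by (H1). Hence $\E|P(x)-Q(x)|\ge w_x/4$ for any $Q$. Since $\sum_xw_x=2$, we get $\E\,\tv(P,Q)\ge1/4$. Markov's inequality for $1-\tv(P,Q)$ gives $\bb\le\frac{3/4}{1-\epsilon}\le\frac34+\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sublinear}]
We may assume $\beta>3/4+\epsilon$. Lemmas~\ref{lem:sq}, \ref{lem:frac} and~\ref{lem:AC} give $q\ge(\beta-3/4-\epsilon)\tau^2/\kappa$. Moreover $\kappa\le2\max\{n(4/5)^d,2^{-n}\}$, and the first entry attains the maximum exactly when $d\le c(n+\log n)$.
\end{proof}

\appendix

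\section{Moment calculations}\label{app:moments}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
On two copies of the system, let $F_A$ swap the qubits in $A$. We use two instances of (H2). Twirling over qubit $i$ and over a pair $\{i,j\}$ gives, respectively,
\begin{equation}\label{eq:twirl}
\sigma_i\otimes\sigma_i\mapsto\tfrac23F_{\{i\}}-\tfrac13I\quad(\sigma_i\in\{X,Y,Z\}),
\qquad
F_{\{i\}}\mapsto\tfrac25\big(I+F_{\{i,j\}}\big).
\end{equation}
Indeed, the two traces in (H2) are $0$ and $2$ in the first case, and $8$ and $8$ in the second.

For a state $\varphi$, the number $\langle\varphi^{\otimes2},F_A\varphi^{\otimes2}\rangle$ is the purity of $A$ and lies in $[0,1]$. Let $\delta_k(A)$ be its mean after $k$ layers minus its mean for a Haar random state. Then $|\delta_k(A)|\le1$, and $\delta_k$ vanishes on the empty set and on the whole ring.

Suppose that $A$ splits $\ell$ pairs of layer $k$. The other gates of that layer, acting on both copies, commute with $F_A$. A Haar random state stays Haar random under any layer. So the second rule in~\eqref{eq:twirl} gives
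\[
\delta_k(A)=(2/5)^\ell\sum_B\delta_{k-1}(B),
\]
where $B$ runs over the $2^\ell$ sets obtained from $A$ by wholly including or excluding each split pair. Every such $B$ is a union of pairs of layer $k$. Writing $m_k$ for the maximum of $|\delta_k|$ over unions of pairs of layer $k+1$, we conclude that
\[
|\delta_k(A)|\le(4/5)^\ell\,m_{k-1}.
\]
A nonempty proper union of pairs of layer $k+1$ has at least two boundary edges on the ring, and these are pairs of layer $k$. Hence $m_k\le(4/5)^2m_{k-1}$. As $m_0\le1$, every set $A$ satisfies $|\delta_d(A)|\le m_{d-1}\le(4/5)^{2d-2}$.

Now write $\langle\sigma\rangle^2=\langle\psi^{\otimes2},(\sigma\otimes\sigma)\psi^{\otimes2}\rangle$. The circuit ensemble and the Haar ensemble are both invariant under single-qubit unitaries. By the first rule in~\eqref{eq:twirl}, in either mean we may replace $\sigma\otimes\sigma$ by
\[
\prod_{i\in\operatorname{supp}\sigma}\big(\tfrac23F_{\{i\}}-\tfrac13I\big).
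\]
This is a combination of the $F_A$ whose coefficients have absolute values summing to $1$. Thus $\E\langle\sigma\rangle^2$ is within $(4/5)^{2d-2}$ of its Haar value. That value is $1/(D+1)\le2^{-n}$, because the $D^2-1$ non-identity Pauli strings are unitarily conjugate and their squared expectations in any pure state sum to $D-1$.
\end{proof}

\end{document}
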